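# ON A FROZEN GAUSS-NEWTON METHOD AND THE EXACT RESOLUTION LIMIT OF THE CALDERÓN PROBLEM IN A BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a real potential, supported in the closed unit ball of $\mathbb R^d$, $d\ge2$, from its Dirichlet-to-Neumann map given with error $\delta$ in operator norm. For potentials with $H^s$ norm at most $M$, where $s>d/2$ and $M$ is arbitrary, we prove that the least possible worst case $L^2$ error is asymptotic to $M\big(\pi/(4|\ln\delta|)\big)^s$ as $\delta\to0$. A weighted version shows that the worst case resolution limit at a point $x$ is the wave number $4|\ln\delta|/(\pi(1-|x|^2))$. After a transformation of the data, a regularized Gauss-Newton method, started and frozen at the zero potential, comes within any prescribed factor larger than one of the least error in a fixed number of steps. The formula for the least error is also proved for the logarithm of a conductivity when $s>2+\max\{2,d/2\}$, and is extended to potentials in smooth simply connected planar domains.

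*2020 Mathematics Subject Classification.* 35R30, 65J15, 65J20.

## 1. Introduction

The Calderón problem, which is the mathematical model of electrical impedance tomography, is the standard example of a nonlinear and severely ill-posed problem. Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$. In the Schrödinger form of the problem one has to determine a potential $q^\dagger$ from $\Lambda_{q^\dagger}$, where

$$\Lambda_q:u|_{\partial\Omega}\mapsto\partial_\nu u|_{\partial\Omega},\qquad(-\Delta+q)u=0\ \text{ in }\Omega.$$

Only a linear operator $\Lambda^\delta$ with

$$\|\Lambda^\delta-\Lambda_{q^\dagger}\|_{H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)}\le\delta\tag{1.1}$$

is available. Throughout we write $N:=\ln(1/\delta)$, and $\|\cdot\|$ denotes $L^2$ norms and operator norms. The a priori information is that $q^\dagger$ belongs to

$$\mathcal Q=\mathcal Q(s,M):=\{q:\mathbb R^d\to\mathbb R\ :\ \operatorname{supp}q\subset\overline\Omega,\ \|(1-\Delta)^{s/2}q\|\le M\}.$$

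We call $(q^\dagger,\Lambda^\delta)$ *admissible* if $q^\dagger\in\mathcal Q$, zero is not a Dirichlet eigenvalue of $-\Delta+q^\dagger$, and (1.1) holds.

Uniqueness was proved in [23] for $d\ge3$ and in [7] for $d=2$. Alessandrini [3] bounded the error by a negative power of $N$, and Mandache [16] showed that no better type of bound is possible. Later work concerns the exponent of $N$ [15, 20, 22], random noise [1], and regularized reconstruction [14].

The loss of resolution with depth has been quantified for inclusions in [4, 9, 18]. Palamodov [21] estimated the response to perturbations localized in space and frequency, and the role of hyperbolic geometry in the linearized planar problem was described in [6]. To our knowledge, neither the leading constant in the error nor the precise range of recoverable wave numbers has been found for the nonlinear problem.

We determine both. For a weight $w\in C(\overline\Omega)$ let

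$$\mathcal E_w(\delta):=\inf_{\mathcal R}\ \sup\big\{\|w(\mathcal R(\Lambda^\delta)-q^\dagger)\|_{L^2(\Omega)}:(q^\dagger,\Lambda^\delta)\text{ admissible}\big\},$$

where the infimum is over all maps $\mathcal R$ from the data to $L^2(\Omega)$. For $\varepsilon\ge0$ put

$$\ell_\varepsilon(w):=M\Big(\frac\pi4\Big)^s\max_{x\in\overline\Omega}|w(x)|\,(1+\varepsilon-|x|^2)^s.$$

**Theorem 1.1.** *Let $d\ge2$, $s>d/2$, $M>0$ and $w\in C(\overline\Omega)$. Then*

$$\lim_{\delta\to0}N^s\mathcal E_w(\delta)=\ell_0(w).$$

*In particular, $\mathcal E_1(\delta)\sim M\big(\pi/(4\ln(1/\delta))\big)^s$.*

The upper bound is constructive. For an equation $F(x)=y$ in Hilbert spaces, Jin [11] studied the frozen regularized Gauss-Newton methods

$$x_{k+1}^\delta=x_0-g_{\alpha_k}(A_0^*A_0)A_0^*\big(F(x_k^\delta)-y^\delta-A_0(x_k^\delta-x_0)\big),\qquad A_0=F'(x_0).$$

He assumed the range invariance $F'(x)=A_0R_x$ and a good initial guess. He then bounded the error by a constant multiple of the error bound for the linearized problem, which gives order optimal logarithmic rates. He also observed [11, Remark 2.3] that it suffices to control the Taylor remainder after multiplication by $(\alpha I+A_0A_0^*)^{-1/2}$.

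We show that the Calderón problem can be rewritten so that such a bound holds on all of $\mathcal Q$, at an arbitrarily small cost in resolution. Fix $\varepsilon>0$ and let

$$\mathcal V_\varepsilon:=\{(x,\xi):|x|\le1,\ (1+\varepsilon-|x|^2)|\xi|\le4/\pi\}.$$

In Section 2 we construct a map $F$ from $\mathcal Q$ to a Hilbert space $Y$ and an explicit operator $A_0:L^2(\mathbb R^d)\to Y$ which linearizes it at zero. Both depend on $\varepsilon$ and $\delta$. The data $y^\delta\in Y$ are obtained from $\Lambda^\delta$ by solving linear boundary integral equations. Let $P$ be the metric projection of $L^2(\mathbb R^d)$ onto the closed convex set $\mathcal Q$. We use the iteration

$$q_0^\delta=0,\qquad q_{k+1}^\delta=-g_\alpha(A_0^*A_0)A_0^*\big(F(Pq_k^\delta)-y^\delta-A_0Pq_k^\delta\big)\tag{1.2}$$

with the iterated Tikhonov filter of order $m$,

$$r_\alpha(\lambda)=\Big(\frac\alpha{\alpha+\lambda}\Big)^m,\qquad g_\alpha(\lambda)=\frac{1-r_\alpha(\lambda)}\lambda,\qquad\alpha=N^{-1/2}.$$

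To describe which wave numbers are recovered, we set

$$\operatorname{Op}(b)f(x):=(2\pi)^{-d}\int e^{ix\cdot\xi}\,b(x,\xi/N)\hat f(\xi)\,d\xi.$$

**Theorem 1.2.** *Let $d\ge2$, $s>d/2$, $M>0$, $\varepsilon>0$, and let $m>2s$ be an integer. There are positive constants $C,\eta,\delta_0$ such that, for $\delta\le\delta_0$ and every admissible pair, the method (1.2) is well defined and*

$$\|q_k^\delta-q^\dagger+r_\alpha(A_0^*A_0)q^\dagger\|\le CN^{-1/4}\|r_\alpha(A_0^*A_0)q^\dagger\|+M(CN^{-1/4})^k+\delta^{\eta/2}\tag{1.3}$$

*for all $k$. For each fixed $k>4s$ the following hold, uniformly over admissible pairs:*

(i) *$\|\operatorname{Op}(b)(q_k^\delta-q^\dagger)\|=o(N^{-s})$ for every smooth $b$ supported in $\mathcal V_\varepsilon$;*

(ii) *$\|w(q_k^\delta-q^\dagger)\|_{L^2(\Omega)}\le(\ell_\varepsilon(w)+o(1))N^{-s}$ for every $w\in C(\overline\Omega)$.*

Thus wave numbers below $4N/(\pi(1-|x|^2))$ are recovered at $x$. For the lower bound we construct real wave packets $h$, oscillating just above this threshold, for which $h$ and $-h$ give the same data up to $\delta$. This is a worst case statement: the packets are perturbations of the zero potential, and we do not claim that the threshold is sharp at every background.

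Several ingredients come from earlier work. The passage from $\Lambda^\delta$ to $y^\delta$ follows Nachman [17] and Novikov [19]. The Green operators are modelled on [10, 13], and the treatment of low frequencies in the plane on [5, 7]. Alberti and Santacesaria [2] used a projected fixed point iteration for a perturbed Fourier transform, and Lemma 2.3 adapts their argument. A different route from range invariance to impedance tomography, through an enlarged parameter space, is taken in [12].

The new point is a pair of matching constructions. The usual exponential solutions are too large on $\partial\Omega$ once the wave number exceeds $N$. We use instead the angle around a sphere of codimension two lying just outside $\overline\Omega$, which is one of the limiting Carleman weights classified in [8]. For the lower bound we replace the rotations in Mandache's explicit example [16] by hyperbolic translations. The two constructions give the same constant.

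Section 2 constructs the method, and Section 3 proves the two theorems. Section 4 treats conductivities and planar domains.

## 2. Construction of the method

Function spaces are complex. The pairing $\langle\cdot,\cdot\rangle$ and the transpose $\top$ are bilinear. Constants may depend on $d,s,M,\varepsilon,m$, but not on $\delta$ or on the potentials, and $\delta$ is always sufficiently small.

Let $B$ be a ball centered at $0$ with radius in $(1,2]$. A *probing family* consists of a real cutoff $\beta\in C_c^\infty(\mathbb R^d)$ and, for $a\in\operatorname{supp}\beta$, harmonic functions $u_a,v_a$ on $B$ and bounded operators $G_a$ on $L^2(B)$. These depend on $N$, are measurable in $a$, and satisfy the following conditions uniformly in $a$.

(a) $u_av_a=c(x)e^{iN\varphi(x,a)}$, where $c>0$ and the real phase $\varphi$ are smooth up to the boundary and independent of $N$. Moreover, $\sup|u_a|\,\sup|v_a|\le C\delta^{2\eta-1}$ for some $\eta\in(0,1/4]$.

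(b) $-\Delta G_af=-\Delta G_a^\top f=f$ in $B$ for all $f\in L^2(B)$.

(c) The operators $\mathcal G=u_a^{-1}G_au_a$ and $\mathcal G=v_a^{-1}G_a^\top v_a$ have norm at most $CN^{-3/4}$ on $L^2(B)$, and

$$\|\mathcal Gf\|_{H^{s'}(B)}\le CN^{-3/4}\|f\|_{H^{s'}}\qquad\text{if }\operatorname{supp}f\subset\overline\Omega.$$

Here $s'=s$, except for the planar quadratic family below, where $s'=1$.

(d) $|\nabla_a\varphi(x,a)-\nabla_a\varphi(x',a)|\ge|x-x'|/C$, and $a\mapsto\nabla_x\varphi(x,a)$ is a diffeomorphism on a neighborhood of $\operatorname{supp}\beta$.

These conditions persist when $B$ is made smaller. We say that the family *covers* the points $(x,-\nabla_x\varphi(x,a))$ with $x\in\overline\Omega$ and $\beta(a)\ne0$. They form a relatively open subset of $\overline\Omega\times\mathbb R^d$.

**Lemma 2.1.** *The set $\mathcal V_\varepsilon$ is covered by finitely many probing families.*

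*Proof.* By compactness it suffices to cover each point $(x_0,\xi_0)\in\mathcal V_\varepsilon$.

We begin with a general construction. Let $\theta$ range over an interval of length $2\pi$, with antiperiodic boundary conditions, and let $H$ be a real self-adjoint operator in the remaining variables. For real $\tau\neq0$ set

$$K_\tau:=\big(H-(\partial_\theta-\tau)^2\big)^{-1}.$$

On the mode $e^{in\theta}$, $n\in\mathbb Z+\frac12$, this is $(H+n^2-\tau^2+2in\tau)^{-1}$. Hence

$$\|K_\tau\|\le1/|\tau|,\qquad K_\tau^\top=K_{-\tau}.\tag{2.1}$$

*Case 1: $\xi_0\ne0$.* Since $(1-|x_0|^2)|\xi_0|<4/\pi$, we can choose $\rho\in(1,2)$ with

$$\tau_0:=\frac{|\xi_0|(\rho^2-|x_0|^2)}{4\rho}<\frac1\pi.$$

Let $B$ have radius less than $\rho$. Let $x\mapsto X=(X_1,X'',X_d)$ be a Möbius map of $\{|x|<\rho\}$ onto $\{X_d>0\}$, with conformal factor $J$, such that $X(x_0)=e_d$ and $\nabla X_d(x_0)$ has the direction of $-\xi_0$. The variables $X''$ are absent if $d=2$. We have $J(x_0)=2\rho/(\rho^2-|x_0|^2)$ and the Kelvin identity

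$$\Delta_x(J^{(d-2)/2}U)=J^{(d+2)/2}\Delta_XU.$$

For $a=(a_1,a'',a_d)$ near $a^0=(0,0,\tau_0)$ put

$$W_1=X_1-a_1,\qquad W_d=\frac{X_d-a''\cdot X''}{\sqrt{1+|a''|^2}},\qquad z=W_1+iW_d=e^{t+i\theta},$$

and complete $W_1,W_d$ to Cartesian coordinates $(W_1,W'',W_d)$. If $\beta$ is supported close to $a^0$, then $\overline B$ is mapped into a fixed compact subset of $\{0<\theta<\pi\}$. With $\tau=Na_d$ define

$$u_a=J^{(d-2)/2}z^{i\tau},\qquad v_a=J^{(d-2)/2}\bar z^{\,i\tau}.$$

These functions are harmonic, and $z^{i\tau}=e^{i\tau t-\tau\theta}$, $\bar z^{\,i\tau}=e^{i\tau t+\tau\theta}$. Therefore $\sup|u_a|\sup|v_a|\le Ce^{\pi a_dN}$. Since $\pi\tau_0<1$, condition (a) holds with $c=J^{d-2}$ and $\varphi=a_d\ln|z|^2$.

We have $-\nabla_x\varphi(x_0,a^0)=-2\tau_0\nabla X_d(x_0)=\xi_0$, so the given point is covered if $\beta(a^0)\ne0$. Furthermore,

$$\nabla_a\varphi(x,a^0)=\Big(-\frac{2\tau_0X_1}{|z|^2},\ -\frac{2\tau_0X_dX''}{|z|^2},\ \ln|z|^2\Big).$$

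From this vector one recovers $|z|$, $X_1$, $X_d$ and $X''$ smoothly, in that order. Thus (d) holds when $\operatorname{supp}\beta$ is small.

In the coordinates $(\theta,t,W'')$ we have $-\Delta_W=e^{-2t}(H-\partial_\theta^2)$ with $H=-\partial_t^2-e^{2t}\Delta_{W''}$. Take the Friedrichs extension of $H$ in $L^2(dt\,dW'')$, let $\theta\in(0,2\pi)$, and set

$$G_af=J^{(d-2)/2}e^{-\tau\theta}K_\tau\big(e^{\tau\theta}e^{2t}J^{-(d+2)/2}f\big).$$

Since $dx=J^{-d}e^{2t}\,d\theta\,dt\,dW''$, the transpose is given by the same formula with $-\tau$ in place of $\tau$. This proves (b).

Up to smooth factors independent of $N$, the operators in (c) are $e^{-i\tau t}K_{\pm\tau}e^{i\tau t}$. By (2.1) their $L^2$ norms are $O(1/N)$. They commute with translations in $\theta$ and $W''$, and with the maps $(t,W'')\mapsto(t+\lambda,e^\lambda W'')$. Hence they commute with the vector fields $\partial_\theta$, $\nabla_{W''}$ and $\partial_t+W''\cdot\nabla_{W''}$, which span every tangent space. After multiplication by cutoffs on both sides, the bound $O(1/N)$ therefore holds in all Sobolev spaces of nonnegative integer order. Interpolation gives (c).

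*Case 2: $\xi_0=0$ and $d\ge3$.* For $|a|\le1/4$ choose, measurably, orthonormal vectors $e,e'$ perpendicular to $a$. Put

$$\zeta_\pm=\pm\Big(-\frac e8+i\sqrt{\tfrac1{64}-\tfrac{|a|^2}4}\;e'\Big)-\frac{ia}2,\qquad u_a=e^{N\zeta_+\cdot x},\qquad v_a=e^{N\zeta_-\cdot x}.$$

Then $\zeta_\pm\cdot\zeta_\pm=0$, $\varphi=-a\cdot x$, and $\sup|u_a|\sup|v_a|\le e^{N/2}$. Take $\theta=e\cdot x\in(-\pi,\pi)$, let $H$ be the negative Laplacian on $e^\perp$, and put $G_a=e^{-\tau\theta}K_\tau e^{\tau\theta}$ with $\tau=N/8$. The operators in (c) commute with translations, so (2.1) gives (c) as before. If $\beta(0)\neq0$, this family covers $\overline\Omega\times\{0\}$.

*Case 3: $\xi_0=0$ and $d=2$ (the quadratic family).* Identify $x$ and $a$ with complex numbers. Let $\beta$ be supported in $|a|\le3$ and positive on $|a|\le2$. Put

$$\Phi=(x-a)^2/100,\qquad u_a=e^{iN\Phi},\qquad v_a=e^{iN\overline\Phi},\qquad\varphi=2\operatorname{Re}\Phi.$$

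Conditions (a) and (d) are immediate, and $\overline\Omega\times\{0\}$ is covered. Let $\partial^{-1},\bar\partial^{-1}$ be the Cauchy operators and let $\chi_0\in C_c^\infty$ equal $1$ on $B$. Then

$$G_af=-\tfrac14u_a\,\bar\partial^{-1}\big(\chi_0e^{-iN\varphi}\,\partial^{-1}(v_af)\big)$$

satisfies (b), because transposition interchanges $u_a$ with $v_a$ and $\partial$ with $\bar\partial$.

On the Fourier side, multiplication by $e^{\pm iN\varphi}$ is unitary on $L^2$ and has norm $O(1/N)$ from $L^1$ to $L^\infty$. Its norm from $L^{8/7}$ to $L^8$ is thus $O(N^{-3/4})$. Since $\|\hat f\|_{L^{8/7}}\le C\|f\|_{H^1}$, we get

$$\|e^{\pm iN\varphi}f\|_{H^{-1}}\le CN^{-3/4}\|f\|_{H^1}.$$

Now $u_a^{-1}G_au_a=-\frac14\bar\partial^{-1}\chi_0e^{-iN\varphi}\partial^{-1}e^{iN\varphi}$, and the Cauchy operators gain one derivative locally. Applying the last estimate to the factor $e^{-iN\varphi}$ gives the $L^2$ bound in (c). Applying it to $e^{iN\varphi}$ gives the $H^1$ bound. The transpose is treated in the same way. □

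We fix such a finite collection, with a common $B$ and $\eta$, and a cutoff $\chi\in C_c^\infty(B)$ equal to $1$ near $\overline\Omega$. These choices do not depend on $s$ or $M$. Let $Y$ be the direct sum of copies of $L^2(\mathbb R^d,da)$, one for each family. We define $A_0$ componentwise by

$$(A_0f)(a):=\Big(\frac N{2\pi}\Big)^{d/2}\beta(a)\int\chi f\,u_av_a\,dx.$$

We use the semiclassical calculus for symbols bounded together with all their derivatives [24, Chapter 4]. In particular, $\|\operatorname{Op}(b)\|\le\sup|b|+o(1)$ for such a symbol [24, Theorem 13.13].

**Lemma 2.2.** *We have $A_0^*A_0=\operatorname{Op}(p_0+O(1/N))$ in this symbol class, where $p_0\in C_c^\infty(\mathbb R^{2d})$ is nonnegative and is positive on $\mathcal V_\varepsilon$. In particular $\|A_0\|\le C$. For $b\in C_c^\infty(\{p_0>0\})$ and $j\in\mathbb N$ there are uniformly bounded operators $Z,Z'$ such that*

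$$\operatorname{Op}(b)=(A_0^*A_0)^jZ+O(N^{-\infty})=Z'(A_0^*A_0)^j+O(N^{-\infty}).\tag{2.2}$$

*Proof.* Each family contributes to $A_0^*A_0$ the kernel

$$\Big(\frac N{2\pi}\Big)^d(\chi c)(x)\,(\chi c)(x')\int\beta(a)^2e^{iN(\varphi(x',a)-\varphi(x,a))}\,da.$$

Away from the diagonal, (d) and integration by parts show that this is $O(N^{-\infty})$ with all derivatives. Near the diagonal, (d) allows the substitution

$$\xi=-\int_0^1\nabla_x\varphi(x+\lambda(x'-x),a)\,d\lambda,$$

which turns the phase into $(x-x')\cdot\xi$. We obtain a semiclassical pseudodifferential operator whose principal symbol at $(x,-\nabla_x\varphi(x,a))$ is $(\chi c\beta)^2/|\det\partial_x\partial_a\varphi|$. The sum of these symbols is positive on $\mathcal V_\varepsilon$ by Lemma 2.1. Finally, (2.2) is the elliptic parametrix construction on $\operatorname{supp}b$. □

We now drop the index $a$. For $q\in\mathcal Q$, condition (c) and a Neumann series give solutions

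$$u^q:=(I+Gq)^{-1}u=u(1+R_q),\qquad v^q:=(I+G^\top q)^{-1}v=v(1+R_q')$$

of $(-\Delta+q)U=0$ in $B$. Since multiplication by $q$ is bounded on $H^{s'}$,

$$\|R_q\|_{H^{s'}(B)}+\|R'_q\|_{H^{s'}(B)}\le CN^{-3/4}.\tag{2.3}$$

For $q,q_1,q_2\in\mathcal Q$ and $f\in L^2(\Omega)$ define

$$F(q)(a):=\Big(\frac N{2\pi}\Big)^{d/2}\beta(a)\int q\,u^qv\,dx,\qquad(A_{q_1,q_2}f)(a):=\Big(\frac N{2\pi}\Big)^{d/2}\beta(a)\int f\,u^{q_1}v^{q_2}\,dx.$$

**Lemma 2.3.** *For $q_1,q_2\in\mathcal Q$ and $f\in L^2(\Omega)$,*

$$F(q_1)-F(q_2)=A_{q_1,q_2}(q_1-q_2),\qquad\|A_{q_1,q_2}f-A_0f\|\le CN^{-1/2}\|f\|.$$

*Proof.* The identity follows from

$$q_1(I+Gq_1)^{-1}-q_2(I+Gq_2)^{-1}=(I+q_2G)^{-1}(q_1-q_2)(I+Gq_1)^{-1}.$$

The value of $A_{q_1,q_2}f-A_0f$ at $a$ is $A_0(\varrho_af)(a)$, where $\varrho_a=\chi(R_{q_1}+R'_{q_2}+R_{q_1}R'_{q_2})$. For any $\varrho\in H^{s'}$, Fourier inversion and the Cauchy-Schwarz inequality give

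$$|A_0(\varrho f)(a)|^2\le C\|\varrho\|^2_{H^{s'}}\int\langle\zeta\rangle^{-2s'}|A_0(e^{i\zeta\cdot x}f)(a)|^2\,d\zeta,\tag{2.4}$$

where $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. If $s'=s>d/2$, then $H^s$ is an algebra and $\langle\zeta\rangle^{-2s}$ is integrable. We integrate (2.4) in $a$ and use (2.3) and $\|A_0\|\le C$. This bounds the corresponding component by $CN^{-3/4}\|f\|$.

For the quadratic family put $f_1=e^{iN\operatorname{Re}(x^2)/50}f$. Then

$$|A_0(e^{i\zeta\cdot x}f)(a)|=\frac N{2\pi}|\beta(a)|\,|\hat f_1(N\bar a/25-\zeta)|.$$

Hence the integral in (2.4), integrated in $a$, is at most

$$C\|f\|^2\sup_\xi N^2\int_{|a|\le3}\langle N\bar a/25-\xi\rangle^{-2}da\le C\ln N\,\|f\|^2.$$

The two linear terms of $\varrho_a$ therefore contribute at most $CN^{-3/4}(\ln N)^{1/2}\|f\|$. The product term contributes at most $CN\|f\|\|R_{q_1}\|_{L^4}\|R'_{q_2}\|_{L^4}\le CN^{-1/2}\|f\|$. □

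It remains to compute $F(q^\dagger)$ from the data without losing anything in the exponent. Let $T$ be the trace operator on $\partial\Omega$, and for $q\in\mathcal Q$ let $G_q=(I+Gq)^{-1}G$. Both $G_q$ and $G_q^\top$ are right inverses of $-\Delta+q$ in $B$. By (c), $\|u^{-1}G_qu\|\le1$. Since $|u^{-1}|\le C|v|$, condition (a) gives $\|G_q\|\le C\delta^{2\eta-1}$.

By interior regularity and duality, $\chi G_q\chi$ obeys the same bound from $L^2$ to $H^2$ and from $H^{-2}$ to $L^2$, hence also from $H^{-1}$ to $H^1$. Thus

$$S_q:=TG_qT^\top:H^{-1/2}(\partial\Omega)\to H^{1/2}(\partial\Omega),\qquad\|S_q\|\le C\delta^{2\eta-1}.\tag{2.5}$$

With $D^\delta=\Lambda^\delta-\Lambda_0$ we define $f^\delta$ and $y^\delta$ by

$$(I+S_0D^\delta)f^\delta=Tu,\qquad y^\delta(a):=\Big(\frac N{2\pi}\Big)^{d/2}\beta(a)\langle D^\delta f^\delta,Tv\rangle.\tag{2.6}$$

**Lemma 2.4.** *For every admissible pair, (2.6) is uniquely solvable and $\|y^\delta-F(q^\dagger)\|\le\delta^\eta$.*

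*Proof.* Write $q=q^\dagger$, $D=\Lambda_q-\Lambda_0$ and $E=\Lambda^\delta-\Lambda_q$. The operator $D$ is symmetric and compact.

Let $U\in H^1(\Omega)$ solve $(-\Delta+q)U=0$, and let $U_0$ be the harmonic function with the same trace. The extension of $U-U_0$ by zero satisfies $-\Delta(U-U_0)=-qU+T^\top DTU$ in $B$. By (b), $G$ is a left inverse of $-\Delta$ on functions supported in $\overline\Omega$. Applying $TG$, we obtain

$$TG(qU)=S_0DTU.$$

The same holds with $G^\top$ and $S_0^\top$. We apply these identities to $u^q$, to $v^q$, and to the functions in the range of $G_qT^\top$. With $f=Tu^q$ and $f'=Tv^q$ this gives

$$(I+S_0D)f=Tu,\qquad(I+S_0^\top D)f'=Tv,\qquad(I+S_0D)S_q=S_0.$$

The last identity shows that $I-S_qD$ is a right inverse of $I+S_0D$, which is then invertible by the Fredholm alternative. It also shows that

$$I+S_0D^\delta=(I+S_0D)(I+S_qE).$$

By (2.5), $\|S_qE\|\le C\delta^{2\eta}\le1/2$. So (2.6) has the unique solution $f^\delta=(I+S_qE)^{-1}f$. Moreover,

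$$\langle D^\delta f^\delta,Tv\rangle=\langle D^\delta f^\delta,f'\rangle+\langle Df',Tu-f^\delta\rangle=\langle Ef^\delta,f'\rangle+\langle Df',Tu\rangle.$$

The case $E=0$ shows that the last term equals $\langle Df,Tv\rangle=\int qu^qv\,dx$. By interior regularity, (2.3) and (a),

$$|\langle Ef^\delta,f'\rangle|\le C\delta\|u^q\|_{L^2(B)}\|v^q\|_{L^2(B)}\le C\delta^{2\eta}.$$

Hence $\|y^\delta-F(q)\|\le CN^{d/2}\delta^{2\eta}\le\delta^\eta$. □

## 3. Proof of the main results

We first estimate the part of a potential which lies outside the covered region.

**Lemma 3.1.** *There is $b_*\in C_c^\infty(\{p_0>0\})$, independent of $s$ and $M$, with $b_*(x,0)=1$ on $\overline\Omega$ and the following property. Uniformly for $q\in\mathcal Q$, the function $e=q-\operatorname{Op}(b_*)q$ satisfies $\|e\|\le CN^{-s}$ and, for each $\tilde w\in C_c^\infty(\mathbb R^d)$,*

$$N^s\|\tilde we\|\le M\Big(\frac\pi4\Big)^s\sup_x|\tilde w(x)|(1+\varepsilon-|x|^2)_+^s+o(1).\tag{3.1}$$

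*Proof.* Choose $\rho>1$ so close to $1$ that $\rho^2<1+\varepsilon$ and $p_0>0$ on the compact set

$$\{|x|\le\rho,\ (1+\varepsilon-|x|^2)|\xi|\le4/\pi\}.$$

Let $b\in C_c^\infty(\{p_0>0\})$ equal $1$ on this set, and let $\chi_1\in C_c^\infty(\{|x|<\rho\})$ equal $1$ on $\overline\Omega$, both with values in $[0,1]$. Put $b_*=\chi_1b$. Since $q=\chi_1q$,

$$e=N^{-s}\operatorname{Op}(b_s)(-\Delta)^{s/2}q,\qquad b_s:=\chi_1(1-b)|\xi|^{-s}.$$

The symbol $b_s$ is smooth with bounded derivatives, and $0\le b_s\le(\pi/4)^s(1+\varepsilon-|x|^2)_+^s$. Both assertions follow from the norm bound for $\operatorname{Op}$. □

Given $w\in C(\overline\Omega)$, we can choose $\tilde w\ge|w|$ on $\overline\Omega$ so that the first term on the right of (3.1) is arbitrarily close to $\ell_\varepsilon(w)$.

*Proof of Theorem 1.2.* Write $r=r_\alpha(A_0^*A_0)$ and $\bar q_k=Pq_k^\delta$. From (1.2),

$$q_{k+1}^\delta-q^\dagger+rq^\dagger=-g_\alpha(A_0^*A_0)A_0^*\big[F(\bar q_k)-F(q^\dagger)-A_0(\bar q_k-q^\dagger)+F(q^\dagger)-y^\delta\big].$$

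We have $\|g_\alpha(A_0^*A_0)A_0^*\|\le\sqrt{m/\alpha}=\sqrt m\,N^{1/4}$ and $\|\bar q_k-q^\dagger\|\le\|q_k^\delta-q^\dagger\|$. Let $d_k$ be the left-hand side of (1.3). Lemmas 2.3 and 2.4 give

$$d_{k+1}\le CN^{-1/4}(d_k+\|rq^\dagger\|)+CN^{1/4}\delta^\eta,\qquad d_0\le M.$$

This implies (1.3).

Since $\lambda^mr_\alpha(\lambda)\le\alpha^m$, it follows from (2.2) that

$$\|r\operatorname{Op}(b)\|+\|\operatorname{Op}(b)r\|=O(N^{-m/2})=o(N^{-s})\qquad\text{for }b\in C_c^\infty(\{p_0>0\}).\tag{3.2}$$

Let $e=q^\dagger-\operatorname{Op}(b_*)q^\dagger$. Then $rq^\dagger=re+o(N^{-s})$, and this is $O(N^{-s})$ by Lemma 3.1. For $k>4s$, (1.3) now yields

$$q_k^\delta-q^\dagger=-re+o(N^{-s})\quad\text{in }L^2(\mathbb R^d).\tag{3.3}$$

Together with (3.2) this proves (i), in fact for all $b\in C_c^\infty(\{p_0>0\})$.

For $\tilde w\in C_c^\infty$, Lemma 2.2 gives $\|[\tilde w,A_0^*A_0]\|=O(1/N)$. By the resolvent identity,

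$$\|[\tilde w,r]\|\le m\alpha^{-1}\|[\tilde w,A_0^*A_0]\|=O(N^{-1/2}).$$

Hence $\|\tilde wre\|\le\|\tilde we\|+o(N^{-s})$, and (ii) follows from (3.1) and (3.3). □

We turn to the lower bound. Fix $x_0\in\Omega$, and let $x\mapsto X$ be a Möbius map of $\Omega$ itself onto $\{X_d>0\}$, with $X(x_0)=e_d$ and conformal factor $J$. Write $X=e^t\omega$, where $\omega$ lies in the upper hemisphere $S_+$. This identifies $\Omega$ with the cylinder $\mathcal C=\mathbb R\times S_+$, whose product metric is $\mu^2dx^2$ with $\mu=J/|X|$.

The function $J$ is a constant multiple of $|X-X^*|^2$ for some $X^*$ with $X_d^*<0$. Therefore $\mu$ is an entire function of $t$, a combination of $e^t$, $1$ and $e^{-t}$. On $\mathcal C$ we have

$$\mu\asymp e^{|t|},\qquad|\nabla_xt|=\mu,\qquad\mu(x_0)=\frac2{1-|x_0|^2}.\tag{3.4}$$

Under the substitution $u=\mu^{(d-2)/2}U$, $q=\mu^2V$, the equation $(-\Delta+q)u=0$ becomes

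$$(\mathcal L+V)U=0,\qquad\mathcal L=-\partial_t^2-\Delta_\omega+(d-2)^2/4,$$

and $\int_\Omega quu'\,dx=\int_{\mathcal C}VUU'$. The Dirichlet inverse $\mathcal L^{-1}$ is bounded on $L^2(\mathcal C)$ and commutes with translations in $t$.

Fix $0<\sigma<\pi/2$ and let

$$\Sigma=\{\omega\in S_+:\omega_1^2+\dots+\omega_{d-1}^2\le\tfrac14\cos^2\sigma\}.$$

**Lemma 3.2.** *There are $\kappa_0,C>0$, depending on $d$, $x_0$ and $\sigma$, with the following property. Let $V_l(t,\omega)$, $|l|\le2$, be smooth, entire in $t$, and zero for $\omega\notin\Sigma$. Suppose that*

$$|V_l|\le\kappa e^{-2|\operatorname{Re}t|}\quad\text{for }|\operatorname{Im}t|\le\sigma,$$

*where $\kappa\le\kappa_0$. Then, for every $\lambda>0$, the potentials $q_\vartheta=\mu^2\sum_lV_le^{il(\lambda t+\vartheta)}$, $\vartheta\in\{0,\pi\}$, satisfy*

$$\|\Lambda_{q_0}-\Lambda_{q_\pi}\|_{H^{1/2}\to H^{-1/2}}\le C\kappa e^{-\sigma\lambda}.$$

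*Proof.* Let $u$ be harmonic in $\Omega$ with trace $f$. On the cylinder, Poisson's formula reads

$$U(t,\omega)=c_d\int_{\mathbb R\times\partial S_+}\frac{\omega_d\,U(t',\omega')}{(\cosh(t-t')-\omega\cdot\omega')^{d/2}}\,dt'\,d\omega',$$

and $\int_{\mathbb R\times\partial S_+}\mu^{-1}|U|^2=\|f\|^2_{L^2(\partial\Omega)}$. For $\omega\in\Sigma$ and $|\operatorname{Im}t|\le\sigma$,

$$\operatorname{Re}\big(\cosh(t-t')-\omega\cdot\omega'\big)\ge\tfrac12\cos\sigma\,\cosh(\operatorname{Re}t-t').$$

So $U$ extends holomorphically in $t$ to this strip. By the Cauchy-Schwarz inequality and (3.4),

$$|U(t,\omega)|\le Ce^{|\operatorname{Re}t|/2}\|f\|_{L^2(\partial\Omega)}.$$

Let $\mathcal H$ be the Hardy space of holomorphic $L^2(S_+)$-valued functions on the strip, with norm $\sup_{|\tau|<\sigma}\|\phi(\cdot+i\tau)\|_{L^2(\mathcal C)}$. We have shown that $1_\Sigma U/\cosh t$ has norm at most $C\|f\|_{L^2(\partial\Omega)}$ in $\mathcal H$. We use three further facts.

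- Multiplication by $V_l$, $V_l\cosh t$ or $V_l\cosh^2t$ has norm at most $\kappa$ on $\mathcal H$.
- By the Paley-Wiener theorem, a bounded operator on $L^2(\mathcal C)$ which commutes with translations in $t$ acts on $\mathcal H$ with no larger norm.
- By a shift of the contour, $|\int_{\mathcal C}e^{i\zeta t}\phi\phi'|\le e^{-\sigma|\zeta|}\|\phi\|_{\mathcal H}\|\phi'\|_{\mathcal H}$ for real $\zeta$.

Since $\|q_\vartheta\|_\infty\le C\kappa$, the Neumann series for the Dirichlet problem converges if $\kappa_0$ is small. With $V=\mu^{-2}q_\vartheta$, and $U'$ corresponding to a second boundary value $f'$, it gives

$$\langle(\Lambda_{q_\vartheta}-\Lambda_0)f,f'\rangle=\sum_{j\ge1}(-1)^{j-1}\int_{\mathcal C}U'\,V(\mathcal L^{-1}V)^{j-1}U.$$

Expand the $j$th integral into $5^j$ terms, and in each of them move all the exponentials to the left. A term then has the form

$$e^{il\vartheta}\int_{\mathcal C}e^{il\lambda t}\,U'\,V_{l_j}L_{j-1}V_{l_{j-1}}\cdots L_1V_{l_1}U,\qquad l=l_1+\dots+l_j.$$

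Here each $L_i$ is $e^{-i\zeta t}\mathcal L^{-1}e^{i\zeta t}$ for some real $\zeta$. It commutes with translations and has the same norm as $\mathcal L^{-1}$.

Terms with even $l$ cancel in the difference between $\vartheta=0$ and $\vartheta=\pi$. In the others $|l|\ge1$, so the three facts bound each of them by

$$(C\kappa)^je^{-\sigma\lambda}\|f\|_{L^2(\partial\Omega)}\|f'\|_{L^2(\partial\Omega)}.$$

Summation over $j$ completes the proof. □

*Proof of Theorem 1.1.* Theorem 1.2(ii) gives $\limsup N^s\mathcal E_w(\delta)\le\ell_\varepsilon(w)$ for every $\varepsilon>0$. This is the required upper bound.

For the lower bound, take $n\ge1$ and a real nonzero $\chi_2\in C^\infty(S_+)$ supported in $\Sigma$. Put

$$\psi=\mu^2e^{-nt^2}\chi_2(\omega),\qquad\lambda=N/\sigma,\qquad h=\kappa_N\psi\cos(\lambda t),\tag{3.5}$$

where $\kappa_N>0$ is chosen so that $\|h\|_{H^s}=M$. The support of $\psi$ meets $\partial\Omega$ only at the two points $t=\pm\infty$. The $x$-derivatives of $t$ and $\omega$ of order $j\geq1$ are $O(e^{j|t|})$. Because of the Gaussian factor, the extension of $h$ by zero is therefore smooth, and $\pm h\in\mathcal Q$.

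As $\lambda\to\infty$,

$$\|w\psi\cos\lambda t\|^2\to\tfrac12\int|w|^2\psi^2dx,\qquad\lambda^{-2s}\|\psi\cos\lambda t\|_{H^s}^2\to\tfrac12\int\mu^{2s}\psi^2dx.\tag{3.6}$$

For amplitudes compactly supported in $\Omega$ these are the standard limits for an oscillation with phase gradient of length $\mu$. The part of $\psi\cos\lambda t$ cut off smoothly to $|t|\ge R$ has $H^j$ norm at most $c_j(R)\lambda^j$ for integers $j\geq0$, where $c_j(R)\to0$ as $R\to\infty$. By interpolation the same holds for $j=s$, and (3.6) follows.

In particular, $\kappa_N=O(N^{-s})$. Lemma 3.2, with $V_{\pm1}=\frac12\kappa_Ne^{-nt^2}\chi_2$, gives

$$\|\Lambda_h-\Lambda_{-h}\|\le C\kappa_Ne^{-N}\le\delta$$

for small $\delta$. Thus both $(h,\Lambda_h)$ and $(-h,\Lambda_h)$ are admissible. Every reconstruction has weighted error at least $\|wh\|$ for one of them. By (3.6),

$$\liminf_{\delta\to0}N^s\mathcal E_w(\delta)\ge M\sigma^s\left(\frac{\int|w|^2\psi^2dx}{\int\mu^{2s}\psi^2dx}\right)^{1/2}.$$

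Let $n\to\infty$ and shrink $\operatorname{supp}\chi_2$ to $e_d$. By (3.4), the right-hand side tends to

$$M|w(x_0)|\Big(\frac{\sigma(1-|x_0|^2)}2\Big)^s.$$

Letting $\sigma\to\pi/2$ and taking the supremum over $x_0$, we obtain $\ell_0(w)$. □

## 4. Two variants

### 4.1. The conductivity equation

Let $\Lambda^\gamma$ be the Dirichlet-to-Neumann map of $\operatorname{div}(\gamma\nabla u)=0$ in $\Omega$. Define $\mathcal E_w^{\rm cond}(\delta)$ in the same way as $\mathcal E_w(\delta)$, with unknown $\ln\gamma\in\mathcal Q(s,M)$ and with $\Lambda^\gamma$ in (1.1). The error is measured for $\ln\gamma$.

**Theorem 4.1.** *Let $d\ge2$, $s>2+\max\{2,d/2\}$, $M>0$ and $w\in C(\overline\Omega)$. Then*

$$\lim_{\delta\to0}N^s\mathcal E_w^{\rm cond}(\delta)=\ell_0(w).$$

Here the upper bound is obtained by filtering an arbitrary conductivity consistent with the data. We do not claim that the iteration (1.2) attains it.

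*Proof.* Put $s_1=s-2$ and $q_\gamma=\frac12\Delta\ln\gamma+\frac14|\nabla\ln\gamma|^2$. Then $q_\gamma\in\mathcal Q(s_1,M')$ for a fixed $M'$. By the Liouville transformation, zero is not a Dirichlet eigenvalue and $\Lambda^\gamma=\Lambda_{q_\gamma}$.

For the lower bound take $\ln\gamma=\pm h$, with $h$ from (3.5). In terms of derivatives on the cylinder,

$$\mu^{-2}q_\gamma=\pm\tfrac12\big(\Delta_{\mathcal C}h-(d-2)\mu^{-1}\nabla\mu\cdot\nabla h\big)+\tfrac14|\nabla h|^2.$$

The factor $\mu^2$ in $\psi$ cancels the denominator. So these two potentials have the form required in Lemma 3.2, with $\kappa=O(N^{2-s})$, and the preceding proof applies.

For the upper bound, fix $\varepsilon>0$ and use Section 2 with $(s_1,M')$ in place of $(s,M)$. Let $\gamma_1$ be the true conductivity, and let $\gamma_2$ be any conductivity in the class with $\|\Lambda^{\gamma_2}-\Lambda^\delta\|\le\delta$. We take $\operatorname{Op}(b_*)\ln\gamma_2$ as the reconstruction. By Lemma 3.1 it suffices to prove that, uniformly,

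$$\|\operatorname{Op}(b_*)g\|=o(N^{-s}),\qquad g:=\ln\gamma_1-\ln\gamma_2.\tag{4.1}$$

Put $q_i=q_{\gamma_i}$, $f=q_1-q_2$ and $\Gamma=(\gamma_1\gamma_2)^{1/2}$. Then

$$2f=\Delta g+\nabla\ln\Gamma\cdot\nabla g.\tag{4.2}$$

*Step 1: two estimates for $f$.* Lemmas 2.3 and 2.4 give $\|A_0f\|\le CN^{-1/2}\|f\|+2\delta^\eta$. By (2.2) and Lemma 3.1, we first obtain $\|f\|\le CN^{-s_1}$ and then

$$\|\operatorname{Op}(b)f\|=O(N^{-s_1-1/2})\qquad\text{for }b\in C_c^\infty(\{p_0>0\}).\tag{4.3}$$

Next take the harmonic functions $\exp\big((\mp|\xi|e-i\xi)\cdot x/2\big)$, where $e\perp\xi$ is a unit vector. Use the Green operator of Case 2 with $\tau=|\xi|/2$, which is available for all $d\ge2$. For $|\xi|\ge R_0$, with $R_0$ fixed and large, the resulting solutions have remainders $O(1/|\xi|)$ in $H^{s_1}(B)$. Insert them in the identity

$$\int fu^{q_1}v^{q_2}dx=\langle(\Lambda_{q_1}-\Lambda_{q_2})Tu^{q_1},Tv^{q_2}\rangle.\tag{4.4}$$

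As in (2.4), this gives

$$|\hat f(\xi)|^2\le C\delta^2e^{4|\xi|}+\frac C{|\xi|^2}\int\langle\xi-\zeta\rangle^{-2s_1}|\hat f(\zeta)|^2d\zeta,\qquad|\xi|\ge R_0.\tag{4.5}$$

Since $2s_1>\max\{4,d\}$, we also have

$$\langle\cdot\rangle^{-j}*\langle\cdot\rangle^{-2s_1}\le C\langle\cdot\rangle^{-j},\qquad j=2,4.\tag{4.6}$$

*Step 2: weak limits vanish.* Consider any sequence of such pairs with $\delta\to0$. Divide $g$ and $f$ by $\|g\|+N^{-s}$, and call the results $\tilde g$ and $\tilde f$. By (4.2), $\tilde f$ is bounded in $H^{-2}$. Along a subsequence, $\tilde g\rightharpoonup g_\infty$ in $L^2$ and $\tilde f\rightharpoonup f_\infty$ in $H^{-2}$. We may also assume that $\Gamma$ converges in $C^2$ and that each $q_i$ converges uniformly to some $q_i^\infty\in\mathcal Q(s_1,M')$.

Consider any of the solution pairs constructed above, with its large parameter held fixed. The solutions converge in $L^2(B)$ and are locally bounded in $H^{s_1}$, so their products converge in $H^2$ near $\overline\Omega$. Since $\delta N^s\to0$, (4.4) shows that $f_\infty$ annihilates all the limiting products.

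Consequently $f_\infty$ satisfies (4.5) with $\delta=0$. Using (4.6) twice, we find $f_\infty\in H^{-1}$ and then $f_\infty\in L^2$. Also $A_{q_1^\infty,q_2^\infty}f_\infty=0$ for every large $N$, so $\operatorname{Op}(b_*)f_\infty\to0$ by Lemma 2.3 and (2.2). But $\operatorname{Op}(b_*)f_\infty\to b_*(\cdot,0)f_\infty=f_\infty$. Hence $f_\infty=0$.

By (4.2), the compactly supported function $g_\infty$ lies in $H^1$ and solves $\operatorname{div}(\Gamma_\infty\nabla g_\infty)=0$ in $\mathbb R^d$. So $g_\infty=0$.

*Step 3: conclusion.* It follows that $\nabla\ln\Gamma\cdot\nabla\tilde g$ tends to zero weakly in $H^{-1}$. The supports lie in $\overline\Omega$, so

$$\|\Delta\tilde g-2\tilde f\|_{H^{-2}}\to0,\tag{4.7}$$

and the Fourier transform of $\tilde g$ tends to zero locally uniformly. By (4.5) and (4.6), for $R\ge R_0$,

$$\int_{R\le|\xi|\le N/4}\langle\xi\rangle^{-4}\big|\hat{\tilde f}(\xi)\big|^2d\xi\le CR^{-2}+o(1).$$

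Therefore the part of $\tilde g$ with frequencies $|\xi|\le N/4$ tends to zero in $L^2$. The remaining part of $g$ is $O(N^{-s})$ by the a priori bound. Thus $\|g\|=O(N^{-s})$, and the low frequency part of $g$ is $o(N^{-s})$.

Split $b_*=b_0+b_1$ by a smooth cutoff in $\xi$, with $b_0$ supported in $|\xi|\le1/4$ and $b_1$ in $|\xi|\ge1/8$. Then $\operatorname{Op}(b_0)g=o(N^{-s})$. By (4.3) and (4.7),

$$\operatorname{Op}(b_1)g=-N^{-2}\operatorname{Op}(b_1|\xi|^{-2})\big(2f+(\Delta g-2f)\big)=o(N^{-s}).$$

Every sequence has a subsequence along which these estimates hold, which proves (4.1). □

### 4.2. Planar domains

Let $\Omega'\subset\mathbb R^2$ be bounded and simply connected with smooth boundary, and let $\Phi:\Omega\to\Omega'$ be a Riemann map. The conformal radius is $\operatorname{rad}(\Phi(x))=(1-|x|^2)|\Phi'(x)|$.

**Theorem 4.2.** *Let $s>1$, $M>0$ and $w\in C(\overline{\Omega'})$, and define $\mathcal E_w(\delta)$ with $\Omega'$ in place of $\Omega$. Then*

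$$\lim_{\delta\to0}N^s\mathcal E_w(\delta)=M\Big(\frac\pi4\Big)^s\max_{\overline{\Omega'}}|w|\operatorname{rad}^s.$$

*Proof.* The map $\Phi$ extends to a diffeomorphism between neighborhoods of the closures. The substitution $q=|\Phi'|^2q'\circ\Phi$ takes the class for $\Omega'$ into some $\mathcal Q(s,M')$ and identifies the Dirichlet-to-Neumann forms. The noise level changes by a bounded factor, which does not affect the limit.

Apply (1.2) in the disc, cut off near $\overline\Omega$, and transform back. By (3.2), (3.3) and the invariance of principal symbols, the resulting error $e$ satisfies $\|e\|=O(N^{-s})$ and $\|\operatorname{Op}(b)e\|=o(N^{-s})$. Here $b$ is any smooth symbol supported in a sufficiently small neighborhood of the image of $\mathcal V_\varepsilon$. That image contains

$$\{(x,\xi):x\in\overline{\Omega'},\ (\operatorname{rad}(x)+\varepsilon\max|\Phi'|)|\xi|\le4/\pi\}.$$

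Construct $b_*$ for this set as in Lemma 3.1 and apply $\operatorname{Op}(b_*)$ to the reconstruction. The proof of that lemma gives the upper bound as $\varepsilon\to0$.

For the lower bound, transform the packets (3.5) to $\Omega'$ and normalize them there. Their phase gradient at $\Phi(x_0)$ has length $\mu(x_0)/|\Phi'(x_0)|=2/\operatorname{rad}(\Phi(x_0))$. With this change in (3.6), the proof of Theorem 1.1 applies. □
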